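# Compression-based Private Nash Equilibrium Seeking in Aggregative Games with Few Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns distributed Nash equilibrium seeking in aggregative games under bandwidth and privacy constraints. Existing algorithms rely on monotonicity. We show that a bound on the number of equilibria can take its place. Suppose actions are $n$-dimensional and no population drawn from a public family of cost functions has more than $K$ well-separated approximate equilibria. Then $\tilde O(Kn^2)$ iterations suffice to find one. With polynomially many players, this can be done with one stochastically quantized bit per player and differential privacy of the entire transcript. When the equilibrium is unique and stable, a second algorithm attains the optimal trade-off among privacy, bits and accuracy up to logarithmic factors. The matching lower bound already holds for strongly monotone quadratic games. Local computation is not restricted.

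## I. Introduction

In an aggregative game, each cost depends on a player's own action and on the population average. Without a coordinator, the players must communicate to reach a Nash equilibrium (NE). Their messages consume bandwidth and expose their costs.

Several algorithms for distributed NE seeking (DNES) provide differential privacy (DP). Ye et al. [2] add noise and converge to a neighborhood of the NE. Building on Wang and Başar [3], Huo et al. [1] let a stochastic quantizer supply both compression and privacy. Their guarantee covers one iteration at a time and eventually becomes vacuous. Wang and Nedić [4] and Meng and Ma [5] protect the whole run, but only between costs that agree near the NE.

These DNES algorithms all assume a form of strict or strong monotonicity. In [1], the assumption is motivated as a way to make the NE unique. Is uniqueness itself enough? Some hypothesis is needed, since finding a fixed point of a general Lipschitz map takes exponentially many evaluations [7], [8]. Cummings et al. [6] treat general aggregative games privately, but through a trusted mediator who sees every cost.

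Our starting point is the adjacency relation of [1], which allows any one cost to be replaced. A private algorithm is therefore naturally specified on all games assembled from a family of admissible costs. The average responses of these games form a nearly convex set. We show that on such a set, *having few equilibria already implies that one can be found with little communication*.

The closest results in technique are the polynomial query bounds for $\ell_\infty$-contractions [9] and $\ell_p$-contractions [10]. We borrow their use of Brouwer's theorem to select queries, but use no contraction property. Our potential function is inspired by the counting of shattered sets in [11]. The principle that few witnesses make a problem easy has precedents in two-party communication [12], [13]. Our second algorithm uses defensive forecasting [14] and a multiplier of Catoni [15]. Table I compares the settings.

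**Table I. Comparison with related work**

| Work | Hypothesis | Compression | Privacy | Mediator |
|---|---|---|---|---|
| [2] | monotonicity | no | whole run | no |
| [1] | monotonicity | yes | one iteration | no |
| [4], [5] | monotonicity | in [5] | costs agreeing near the NE | no |
| [6] | bounded influence | no | joint DP | yes |
| This paper | few equilibria | one bit per player | whole run, any admissible cost | no |

The contributions are as follows.

1. We prove that the number of iterations needed is at most the equilibrium count times $\tilde O(n^2)$ (**Theorem 1**). The algorithm has a one-bit private implementation (**Theorem 3**).
2. Uniqueness for all mixtures of admissible costs gives exact mean-square convergence under any unbiased compressor of bounded variance. Under a stability bound, the rate is $O(1/T)$ (**Theorem 2**).
3. For stable families, we determine the optimal error under $(\epsilon,\delta)$-DP and $b$ bits per player, up to logarithmic factors (**Theorems 4 and 5**).

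*Notations:* The norm is Euclidean, and $\mathbf P$ is projection onto the action set $\mathcal X$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithms. A set is *$s$-separated* if its points are more than $s$ apart. By comparing volumes, a ball of radius $t$ in $\mathbb R^n$ contains at most $(1+2t/s)^n$ such points. We fix a maximal $s$-separated set $\mathcal A(s)\subseteq\mathcal X$. Every point of $\mathcal X$ is within $s$ of it.

## II. Preliminaries and Problem Statement

### A. Attacker and DP

Each of $N\ge2$ players holds a private cost $f_i$ from a public family $\mathcal T$. A game is an element of $\mathcal T^N$.

**Assumption 1.** The network is undirected and connected, and the players share public random coins.

A message is broadcast by relaying it over a spanning tree, so it crosses each link at most once. In a *$b$-bit protocol*, the public coins and earlier messages determine who speaks next, and each player originates at most $b$ bits in total. Players may also use private coins. The attacker sees the transcript $\Pi$, which consists of the public coins and all messages. Final actions are chosen locally and are not transmitted.

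**Definition 1.** Two games in $\mathcal T^N$ are *adjacent* if they differ in one cost. A protocol is *$(\epsilon,\delta)$-DP* if the transcript laws $\mathbb P,\mathbb P'$ of any two adjacent games satisfy $\mathbb P(O)\le e^\epsilon\mathbb P'(O)+\delta$ for every event $O$.

### B. Problem Formulation

Let $\mathcal X$ be a nonempty compact convex subset of the unit ball of $\mathbb R^n$. Player $i$ minimizes $f_i(x_i,h(\mathbf x))$ over $x_i\in\mathcal X$, where $h(\mathbf x)=\frac1N\sum_jx_j$.

**Assumption 2.** Every $f\in\mathcal T$ has an $\ell$-Lipschitz *reply map* $r_f:\mathcal X\to\mathcal X$ with the following property. In any profile $\mathbf x$, a player $i$ with cost $f$ is best responding if and only if $x_i=r_f(h(\mathbf x))$.

This is the classical backward reply. In the convex setting of [1], let $g_i(x_i,z)$ be the total derivative of the cost in $x_i$ at aggregate $z$. If $g_i$ is $\mu$-strongly monotone in the player's own action and $L_g$-Lipschitz in $z$, then Assumption 2 holds with $\ell=L_g/\mu$. The reply is the solution of the variational inequality for $g_i(\cdot,z)$ on $\mathcal X$.

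Write $r_i=r_{f_i}$ and
$$R=\frac1N\sum_ir_i,\qquad F(z)=z-R(z),\qquad L=1+\ell .$$
The equilibria are the profiles $x_i^*=r_i(z^*)$ with $F(z^*)=0$, and one exists by Brouwer's theorem. If each player plays $x_i=r_i(z)$, then
$$\|x_i-r_i(h(\mathbf x))\|\le\ell\|F(z)\|,\qquad \|x_i-x_i^*\|\le\ell\|z-z^*\|. \tag{1}$$
It therefore suffices to find an approximate zero of the *residual* $F$.

Let $\mathcal V$ be the uniformly closed convex hull of the maps $z\mapsto z-r_f(z)$, $f\in\mathcal T$. It is compact by the Arzelà–Ascoli theorem. Every $G\in\mathcal V$ is $L$-Lipschitz and satisfies $z-G(z)\in\mathcal X$.

**Definition 2.** The *equilibrium count* $K(\rho,s)$ is the largest size of an $s$-separated set on which a single $G\in\mathcal V$ satisfies $\|G\|\le\rho$. The count $K_N(\rho,s)$ is defined in the same way using only residuals of games in $\mathcal T^N$.

**Definition 3.** The family is *$\kappa$-stable*, where $\kappa\ge1$, if every game in $\mathcal T^N$ has an equilibrium aggregate $z^*$ with $\|z-z^*\|\le\kappa\|F(z)\|$ for all $z\in\mathcal X$. The family is *convex* if its reply maps form a convex set.

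Stability is a quantitative form of uniqueness. It does not imply convergence of gradient play (Section VI). We write $\Lambda=1+\ln(\kappa L)$.

**Lemma 1.**

(a) $K(\rho,s)\le2K_N(\rho+2/\sqrt N,s)$.

(b) If no member of $\mathcal V$ has more than $k$ zeros, then for every $s>0$ we have $K(\rho,s)\le k$ for all sufficiently small $\rho$.

(c) If the family is $\kappa$-stable, then for all $G\in\mathcal V$ and $z,a\in\mathcal X$,
$$\|z-a\|^2\le2\kappa^2\big(\|G(z)\|^2+\|G(a)\|^2+\tau\big).$$
Here $\tau=2/N$ in general, and $\tau=0$ for a convex family.

*Proof.* See Appendix B. ∎

## III. Algorithm Development

In both algorithms, every player runs an identical copy of the public computation. A private cost is used only to evaluate its owner's reply map.

### A. Elimination

Fix $0<\rho\le1$ and $s>0$. For $\mathcal U\subseteq\mathcal V$, let $\mathcal S(\mathcal U)$ be the collection of $s$-separated sets $S\subseteq\mathcal A(\rho/L)$ for which some $G\in\mathcal U$, called a *witness*, has $\|G\|\le2\rho$ on $S$. The points of such a set could be approximate equilibria simultaneously. If $\mathcal U\neq\emptyset$, the empty set belongs to $\mathcal S(\mathcal U)$.

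A report $y$ of the average reply at $z$ leaves the possibilities
$$\mathcal U[z,y]=\{G\in\mathcal U:\|G(z)-(z-y)\|<\rho\}.$$
Call $z\in\mathcal X$ *balanced* for $\mathcal U$ if every $y\in\mathcal X$ with $\|z-y\|>4\rho+Ls$ satisfies
$$|\mathcal S(\mathcal U[z,y])|\le\Big(1-\frac1{2n+4}\Big)|\mathcal S(\mathcal U)|. \tag{2}$$

**Algorithm 1.** Set $\mathcal U=\mathcal V$. For $k=1,2,\dots$:

1. Choose a balanced point $z_k$ for $\mathcal U$.
2. Obtain a report $y_k\in\mathcal X$ of $R(z_k)$ from compressed replies.
3. If $\|z_k-y_k\|\le4\rho+Ls$, output $\hat z=z_k$. Otherwise replace $\mathcal U$ by $\mathcal U[z_k,y_k]$.

### B. Reweighting

The second algorithm tolerates very noisy reports.

**Assumption 3.** The compressor $\mathcal C$ uses fresh randomness at each call. For $x\in\mathcal X$ and every unit vector $\omega$, it satisfies $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\langle\omega,\mathcal C(x)-x\rangle^2\le\sigma^2$.

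This includes the compressors assumed in [1]. Put $\bar\sigma^2=\sigma^2+4$ and $\lambda=1/(2\bar\sigma^2)$. Let $(p(z,a),q(z,a))$ be the point of least norm in the compact convex set
$$\{(G(z),G(a)):G\in\mathcal V\}\subset\mathbb R^{2n}. \tag{3}$$
Let $D(z,a)$ be its squared norm, and let $d_a(z)=1+\lambda\|p(z,a)\|^2/4$.

**Algorithm 2.** Choose $c_0\in\mathcal X$. In epoch $j=0,1,\dots$, set $\alpha_j=\bar\sigma^2n2^{-j}$ and $\rho_j=\sqrt{\alpha_j}/L$. Give each $a\in\mathcal A(\rho_j)$ the weight $w(a)=(1+\|a-c_j\|/\rho_j)^{-2n}$. Repeat the following $2^j$ times.

1. With $\Psi(z)=\sum_aw(a)p(z,a)/d_a(z)$, let $z_k$ be the lexicographically first solution of $z=\mathbf P[z-\Psi(z)]$.
2. A publicly drawn player $i_k$ broadcasts $y_k=\mathcal C(r_{i_k}(z_k))$.
3. With $v_a=\lambda\langle p(z_k,a),z_k-y_k\rangle$, multiply each $w(a)$ by $(1+v_a+v_a^2/2)/d_a(z_k)$.

Let $c_{j+1}$ be the average of the points $z_k$ in the epoch. The estimate $\hat z_T$ after $T$ iterations is the latest available $c_j$.

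## IV. Convergence Analysis

Assumptions 1 and 2 hold throughout. The central fact is that Algorithm 1 can always proceed.

**Lemma 2.** Every nonempty convex set $\mathcal U\subseteq\mathcal V$ has a balanced point.

*Proof.* Otherwise, Brouwer's theorem produces a point that can be added as a new element to more than half of the sets in $\mathcal S(\mathcal U)$. This is impossible by counting. Details are in Appendix C. ∎

**Theorem 1.** Suppose every report satisfies $\|y_k-R(z_k)\|<\rho$. Then Algorithm 1 stops within
$$T_0=1+\big\lfloor(2n+4)\,n\,K(2\rho,s)\ln(2+2L/\rho)\big\rfloor$$
iterations, and $\|F(\hat z)\|\le5\rho+Ls$.

*Proof.* The set $\mathcal U$ stays convex and contains $F$, so Lemma 2 applies and $|\mathcal S(\mathcal U)|\ge1$. With $K=K(2\rho,s)$, initially
$$|\mathcal S(\mathcal V)|\le(|\mathcal A(\rho/L)|+1)^K\le(2+2L/\rho)^{nK}.$$
By (2), each iteration that does not stop multiplies this number by at most $e^{-1/(2n+4)}$. The residual bound follows from the stopping rule. ∎

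To obtain such reports, round the replies to multiples of $\rho/\sqrt n$, average them along a spanning tree, and project onto $\mathcal X$. This uses $O(n\log(nN/\rho))$ bits per link per iteration.

**Corollary 1.** For a convex $\kappa$-stable family and $0<\eta\le1$, Algorithm 1 achieves $\|\hat z-z^*\|\le\eta$ in $O(n^2\ln(2\kappa L/\eta))$ iterations.

*Proof.* Take $\rho=\eta/(9\kappa^2L)$ and $s=4\kappa\rho$. Lemma 1(c) gives $K(2\rho,s)=1$, and $\kappa(5\rho+Ls)\le\eta$. ∎

**Remark 1.** Consider all $\ell$-Lipschitz replies on a cube, with $n\ge2$ and a large $\ell$ fixed. For $\rho$ and $s$ of order $\eta$, the count is $O(\eta^{-n})$. Deterministic algorithms that only evaluate $R$ need $\Omega(\eta^{-(n-1)})$ evaluations to reach residual $\eta$ [8]. For such algorithms, the factor $K$ in Theorem 1 therefore cannot be replaced by any fixed smaller power of $K$.

Algorithm 2 rests on the following inequality.

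**Lemma 3.** The maps $p,q,D$ are continuous, and every $G\in\mathcal V$ satisfies
$$\langle p(z,a),G(z)\rangle+\langle q(z,a),G(a)\rangle\ge D(z,a). \tag{4}$$

*Proof.* Inequality (4) is the optimality condition for the point of least norm. The sets (3) vary continuously in Hausdorff distance. Let $P,P'$ be the least-norm points of two such sets at distance $t$, and take $Q$ in the first set within $t$ of $P'$. Then $\|Q-P\|^2\le\|Q\|^2-\|P\|^2\le(\|P\|+2t)^2-\|P\|^2$, which gives continuity. ∎

Strong monotonicity has the form (4) with $p=-q$ proportional to $z-a$. If every member of $\mathcal V$ has one zero, then $D(z,a)>0$ for $z\ne a$. Uniqueness thus supplies a substitute for monotonicity.

**Theorem 2.** Under Assumption 3, run Algorithm 2 with independent uniform speakers.

(a) If every member of $\mathcal V$ has exactly one zero, then $\mathbb E\|\hat z_T-z^*\|^2\to0$.

(b) If the family is convex and $\kappa$-stable, then
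$$\mathbb E\|\hat z_T-z^*\|^2\le\frac{800\,\kappa^2\bar\sigma^2n\Lambda}{T+1}. \tag{5}$$

*Proof.* The choice of $z_k$ prevents the total weight from growing in expectation. By (4), the log-weight of a candidate near $z^*$ grows in expectation whenever $z_k$ is far from it. Appendix D compares the two. ∎

## V. Differential Privacy Analysis

We apply the stochastic rounding of [1] to a single random projection, following the hemisphere mechanism of [16].

**Definition 4.** Fix $\theta\ge1$. Draw a public uniform unit vector $\xi$, and put $\chi=\mathbb E|\xi_1|$. The sender rounds $u=\|x\|\operatorname{sgn}\langle\xi,x\rangle$ without bias to a neighboring grid point $Q(u)$ and transmits that symbol. The grid is $\{-\theta,\theta\}$ for the *binary* compressor and $\{-\theta,0,\theta\}$ for the *ternary* compressor. The decoded value is $\mathcal C(x)=Q(u)\xi/\chi$.

Rotational symmetry gives $\mathbb E\,\mathcal C(x)=x$. Writing a standard Gaussian vector as its norm times $\xi$ gives $\chi\ge\sqrt{2/(\pi n)}$. Hence:

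- The binary compressor satisfies Assumption 3 with $\sigma^2=\pi\theta^2/2$. Changing its input changes symbol probabilities by a factor of at most $(\theta+1)/(\theta-1)$, which equals $e^\epsilon$ at $\theta=\coth(\epsilon/2)$.
- The ternary compressor satisfies Assumption 3 with $\sigma^2=\pi\theta/2$. Its symbol laws differ by at most $1/\theta$ in total variation.

To implement Algorithm 1, publicly draw $T_0$ disjoint random groups of $\lfloor N/T_0\rfloor$ players. Only group $k$ speaks at iteration $k$, using the binary compressor with $\theta=\coth(\epsilon/2)$. Project the decoded average onto $\mathcal X$ and let $y_k$ be the nearest point of $\mathcal A(\rho/4)$. If $\mathcal U$ becomes empty or the groups run out, stop with an arbitrary output.

**Theorem 3.** Let $0<\epsilon\le1$ and $0<\zeta<1$. This implementation is an $(\epsilon,0)$-DP one-bit protocol. If
$$N\ge C\,T_0\,\frac{n\ln(2+L/\rho)+\ln(T_0/\zeta)}{\epsilon^2\rho^2},$$
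then $\|F(\hat z)\|\le5\rho+Ls$ with probability at least $1-\zeta$.

*Proof.* Each player speaks at most once, and all reports are accurate with the stated probability. See Appendix E. ∎

Thus $\tilde O(Kn^3/(\epsilon\rho)^2)$ players suffice. Once $N\ge4/\rho^2$, Lemma 1(a) gives $K(2\rho,s)\le2K_N(3\rho,s)$, so only equilibria of actual $N$-player games need to be counted.

For stable families the bound can be made nearly sharp. Let $0\le\epsilon\le1$ and $0\le\delta\le1/2$, not both zero, and let $b\ge1$ be an integer. Define
$$\Gamma=\epsilon^2+\delta\min\{n,b\},\qquad \Gamma^+=\epsilon^2+\delta\min\{n,b+\ln(1/\delta)\}.$$

**Theorem 4.** For every $\kappa$-stable family, convex or not, Algorithm 2 has an $(\epsilon,\delta)$-DP $b$-bit implementation whose actions $\hat x_i=r_i(\hat z_T)$ satisfy
$$\frac1N\,\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\le C\ell^2\Lambda\,\frac{\kappa^2n}{N\Gamma}.$$

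*Proof.* Speakers are sampled without replacement. The remaining population always has its residual in $\mathcal V$, so its sampling error needs to be controlled only at $z^*$. See Appendix F. ∎

**Theorem 5.** For every $\kappa\ge2$ and all $n,N,\epsilon,\delta,b$ as above, there is a $\kappa$-stable family of strongly monotone quadratic games, with $\ell\le1$, such that every $(\epsilon,\delta)$-DP $b$-bit protocol has, on some game,
$$\frac1N\,\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\ge c\min\Big\{1,\frac{\kappa^2n}{N\Gamma^+}\Big\}.$$

*Proof.* Appendix G adapts the Fisher information method of [17], [18] to the joint constraints. ∎

The error never exceeds $4$. For fixed $\ell\ge1$, the two bounds therefore differ by at most $O(\Lambda)$ when $\delta=0$ or $b\ge\ln(1/\delta)$, and by $O(\Lambda\ln(1/\delta))$ otherwise. Assuming monotonicity in addition to stability improves the worst-case error by logarithmic factors at most.

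**Remark 2.** Under $(0,\delta)$-DP, the notion used in [1], the costs of privacy and compression multiply: for $b\le n$ the error scales as $1/(\delta b)$, up to logarithms. The protocol attaining this rate exposes a random $\delta$-fraction of the players, which the definition permits. Theorem 5 also shows that no bit budget removes the error floor.

## VI. Examples

Any Lipschitz map $\phi:\mathcal X\to\mathcal X$ is the reply map of $f(x,z)=\frac12\|x-\phi(z)\|^2$. Indeed, by Brouwer's theorem a player can attain zero cost against any opponents.

### A. Monotone and Contractive Families

In the setting described after Assumption 2, suppose every game in the family is $m$-strongly monotone at its NE, as in [1, Assumption 3]. For $x_i=r_i(z)$, the optimality conditions give
$$m\|\mathbf x-\mathbf x^*\|^2\le\sum_i\langle g_i(x_i,R(z))-g_i(x_i,z),x_i-x_i^*\rangle\le L_g\sqrt N\,\|F(z)\|\,\|\mathbf x-\mathbf x^*\|.$$
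Since $\|R(z)-z^*\|\le\|\mathbf x-\mathbf x^*\|/\sqrt N$, the family is $(1+L_g/m)$-stable.

The $\gamma$-contractions in any publicly known norm form a convex family. If that norm has distortion $M$ relative to the Euclidean norm, one can take $\ell=M$ and $\kappa=M/(1-\gamma)$. Corollary 1 thus extends the polynomial query bound of [10] to every known norm.

Now split $z=(z',z'')$ with $z'\in\mathbb R^k$, and require only that the second block of each reply satisfies $\|r''(z)-r''(a)\|\le\ell\|z'-a'\|+\gamma\|z''-a''\|$. There may be many equilibria. For $\rho\le(1-\gamma)s/4$, the sets in Definition 2 have $(1-\gamma)s/(2L)$-separated first blocks. Hence $K(\rho,s)\le\big(1+\frac{4L}{(1-\gamma)s}\big)^k$, independently of $n$.

### B. Games with Negative Feedback

Let $\mathcal X$ be a cube. Fix a signed digraph on the coordinates in which every directed cycle has negative sign product. Admit all $C^1$, $\ell$-Lipschitz replies such that $\partial\phi_k/\partial z_j$ is zero or has the sign of the arc $j\to k$, and is zero if there is no such arc. This family is convex.

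We have $F(z)-F(a)=(I-J)(z-a)$ for an averaged Jacobian $J$ with the same sign pattern. Expanding the determinant over collections of disjoint cycles gives $\det(I-J)\ge1$, a classical observation in qualitative economics. All singular values of $I-J$ are at most $L$, so the family is $L^{n-1}$-stable. Corollary 1 gives $O(n^3\ln L+n^2\ln(2/\eta))$ iterations.

For instance, let $n=3$ and $\mathcal X=[-t,t]^3$ with $t=1/\sqrt3$. Give every player the reply $\phi_k(z)=-t\tanh(3z_{k-1}/t)$, with cyclic indices. At the NE $\mathbf x^*=0$, the pseudo-gradient restricted to symmetric profiles has Jacobian $(I-J^\top/N)(I-J)$, where $J=\phi'(0)$. Two eigenvalues have real part $-\frac12+\frac{15}{2N}$. For $N\ge16$, gradient flow is unstable at the NE and the monotonicity assumption of [1] fails. Theorems 1–4 apply with $\kappa=16$.

## VII. Conclusion and Future Work

A bound on the number of equilibria in a family of aggregative games suffices for compressed and private NE seeking. A stable unique equilibrium suffices for nearly optimal accuracy. The hypotheses concern all games in the family, so a promise about the realized game alone is not covered.

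The algorithms require knowledge of $\mathcal V$ and use exponentially large nets, and no bound on running time is claimed. It remains open which families admit efficient implementations, whether the factor $n^3$ in Theorem 3 can be reduced, and whether the logarithmic gaps can be closed.

## Appendix

### A. Useful Lemmas

**Lemma 4.** (a) The mean of $m$ vectors sampled without replacement from a list in the unit ball is at distance at least $t$ from the list mean with probability at most $5^ne^{-mt^2/8}$.

(b) The mean of $m$ independent errors $\mathcal C(x_i)-x_i$ of the binary compressor has norm at least $t$ with probability at most $5^ne^{-cmt^2/\theta^2}$.

*Proof.* A $1/2$-net of the sphere has at most $5^n$ points, and $\|v\|\le2\max_\omega\langle\omega,v\rangle$ over this net. For (a), apply Hoeffding's inequality [19] in each direction. For (b), $|\langle\omega,\mathcal C(x)\rangle|=\theta|\langle\omega,\xi\rangle|/\chi$ has sub-Gaussian norm $O(\theta)$, because $\sqrt n\,\xi$ has sub-Gaussian norm $O(1)$ [20, Thm. 3.4.6]. Apply the tail bound for independent centered sub-Gaussian sums. ∎

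**Lemma 5** (van Trees inequality [21]). Let $\vartheta\in[-t,t]^n$ have density $\prod_kt^{-1}\cos^2(\pi\vartheta_k/(2t))$. In a smooth dominated model with Fisher information $I(\vartheta)$, every estimator satisfies
$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\frac{n^2}{\sup_\vartheta\operatorname{tr}I(\vartheta)+n\pi^2/t^2}.$$

### B. Proof of Lemma 1

Let $G'\in\mathcal V$ be a finite mixture, and draw $N$ costs independently with its mixing weights. The residual $F$ of the resulting game satisfies $\mathbb EF(a)=G'(a)$ and $\mathbb E\|F(a)-G'(a)\|^2\le1/N$ for every $a$.

(a) Let $G$ and $S$ attain $K(\rho,s)$, and choose $G'$ uniformly within $1/(2\sqrt N)$ of $G$. By Markov's inequality, each $a\in S$ has $\|F(a)-G'(a)\|\le\sqrt{2/N}$ with probability at least $1/2$. Some game therefore has $\|F\|\le\rho+2/\sqrt N$ on at least half of $S$.

(b) Otherwise, let $\rho\to0$. Compactness yields a member of $\mathcal V$ with $k+1$ zeros at mutual distance at least $s$.

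(c) Every game satisfies $\|z-a\|^2\le2\kappa^2(\|F(z)\|^2+\|F(a)\|^2)$. Taking expectations proves the claim for $G'$. In a convex family, $G'$ is itself the residual of a game with identical players, so no variance term arises. Pass to uniform limits. ∎

### C. Proof of Lemma 2

Let $W=|\mathcal S(\mathcal U)|\ge1$. Call $(z,y)\in\mathcal X^2$ *weak* if fewer than $W/(2n+4)$ members of $\mathcal S(\mathcal U)$ are missing from $\mathcal S(\mathcal U[z,y])$. Suppose no point is balanced. Then every $z$ belongs to a weak pair $(z,y(z))$ with $\|z-y(z)\|>4\rho+Ls$.

For fixed $S$ and $y$, the condition $S\in\mathcal S(\mathcal U[z,y])$ is open in $z$, since witnesses are continuous and the defining inequality is strict. There are finitely many sets $S$. Hence the sets $O_y=\{z:(z,y)\text{ is weak}\}$ form a relatively open cover of $\mathcal X$.

Take a finite subcover $\{O_{y_j}\}$ and a subordinate partition of unity $\{\varphi_j\}$. By Brouwer's theorem, $z\mapsto\sum_j\varphi_j(z)y_j$ has a fixed point $z$. By Carathéodory's theorem, after relabeling, this point is a convex combination
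$$z=\sum_{j=0}^n\lambda_jy_j\qquad\text{with every }(z,y_j)\text{ weak}.$$

Let $\mathcal S'$ consist of the sets that lie in $\mathcal S(\mathcal U[z,y])$ for every $y\in\{y_0,\dots,y_n,y(z)\}$. Then
$$|\mathcal S'|>W-\frac{(n+2)W}{2n+4}=\frac W2 .$$
Choose $a\in\mathcal A(\rho/L)$ within $\rho/L$ of $z$, and let $S\in\mathcal S'$.

First, take witnesses $G_j\in\mathcal U[z,y_j]$ for $S$, and put $G=\sum_j\lambda_jG_j\in\mathcal U$. Then $\|G\|\le2\rho$ on $S$. Since $\sum_j\lambda_j(z-y_j)=0$, we also have $\|G(z)\|<\rho$, and therefore $\|G(a)\|\le2\rho$.

Second, take a witness $G'\in\mathcal U[z,y(z)]$ for $S$. It satisfies $\|G'(z)\|>3\rho+Ls$, so $\|G'\|>2\rho$ at all points within $s$ of $a$. No such point belongs to $S$.

Thus $a\notin S$ and $S\cup\{a\}\in\mathcal S(\mathcal U)$. As $S$ ranges over $\mathcal S'$, the sets $S$ and $S\cup\{a\}$ are all distinct. This gives $W\ge2|\mathcal S'|>W$, a contradiction. ∎

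### D. Proof of Theorem 2

The weights stay positive, and $z_k$ exists by Lemma 3 and Brouwer's theorem. For later use we allow any random schedule of speakers. Let $\mathbb E_k$ condition on everything drawn before $i_k$, and set $F_k(z)=z-\mathbb E_kr_{i_k}(z)$. Then $F_k\in\mathcal V$. Suppose that
$$\mathbb E\|F_k(z^*)\|^2\le\beta\quad\text{for all }k. \tag{6}$$
Independent uniform speakers give $F_k=F$ and $\beta=0$.

*One iteration.* Abbreviate $p=p(z_k,a)$ and $q=q(z_k,a)$. Since $\|z_k-r_i(z_k)\|\le2$,
$$\mathbb E_kv_a=\lambda\langle p,F_k(z_k)\rangle,\qquad \mathbb E_kv_a^2\le\lambda^2\bar\sigma^2\|p\|^2=\tfrac\lambda2\|p\|^2 .$$
Let $W$ and $W'$ be the total weights before and after the update. Then
$$\mathbb E_kW'\le W+\lambda\langle\Psi(z_k),F_k(z_k)\rangle\le W .$$
The last step uses the projection inequality $\langle\Psi(z_k),y-z_k\rangle\ge0$ at $y=z_k-F_k(z_k)\in\mathcal X$. By Jensen's inequality, $\mathbb E_k\ln(W'/W)\le0$.

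Since $(1+v+v^2/2)(1-v+v^2/2)\ge1$, we have $\ln(1+v+v^2/2)\ge v-v^2/2$. Using (4) and $2\langle q,F_k(a)\rangle\le\|q\|^2+\|F_k(a)\|^2$, we obtain
$$\mathbb E_k\ln\frac{w'(a)}{w(a)}\ge\lambda\langle p,F_k(z_k)\rangle-\tfrac\lambda2\|p\|^2\ge\tfrac\lambda2\big(D(z_k,a)-\|F_k(a)\|^2\big).$$

*One epoch.* Sum over epoch $j$ and use $w(a)\le W$ at its end. With subscript $0$ marking its start,
$$\sum_k\mathbb ED(z_k,a)\le\sum_k\mathbb E\|F_k(a)\|^2+4\bar\sigma^2\,\mathbb E\ln\frac{W_0}{w_0(a)}. \tag{7}$$
At most $2^{(i+2)n}$ net points satisfy $2^i\le1+\|a-c_j\|/\rho_j<2^{i+1}$. Hence $W_0\le\sum_{i\ge0}2^{(i+2)n-2in}\le8^n$.

Fix a net point $a$ within $\rho_j$ of $z^*$. Then $\mathbb E\|F_k(a)\|^2\le2\beta+2\alpha_j$, and
$$\ln\frac{W_0}{w_0(a)}\le n\ln\Big(64+\frac{16\|c_j-z^*\|^2}{\rho_j^2}\Big).$$
Put $E_j=\mathbb E\|c_j-z^*\|^2$. By (7) and Jensen's inequality,
$$2^{-j}\sum_k\mathbb ED(z_k,a)\le2\beta+2\alpha_j+4\alpha_j\ln\big(64+16L^2E_j/\alpha_j\big). \tag{8}$$
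Convexity of the squared norm gives
$$E_{j+1}\le2\rho_j^2+2^{1-j}\sum_k\mathbb E\|z_k-a\|^2. \tag{9}$$

*Part (a).* As $\beta=0$ and $E_j\le4$, the right side of (8) tends to zero. The function $D$ is continuous and positive off the diagonal. For each $\eta>0$ there is therefore a constant $M_\eta$ with $\|z-a\|^2\le\eta^2+M_\eta D(z,a)$ on $\mathcal X^2$. By (9), $\limsup_jE_j\le2\eta^2$. Let $\eta\to0$.

*Part (b).* We prove (5) for any $\kappa$-stable family, provided that every completed epoch satisfies
$$\tau+2\beta\le3\alpha_j. \tag{10}$$
This is automatic when $\tau=\beta=0$. Lemma 1(c) gives $\|z-a\|^2\le2\kappa^2(D(z,a)+\tau)$. For $u_j=E_j/(\kappa^2\alpha_j)$, relations (8)–(10) then yield
$$u_{j+1}\le44+32\ln(64+16\kappa^2L^2u_j).$$
We have $u_0\le1$. If $u_j\le400\Lambda$, the right side is at most $325+96(\Lambda-1)\le400\Lambda$. By induction, $E_j\le400\kappa^2\Lambda\alpha_j$. After $T$ iterations, the number $J$ of completed epochs satisfies $2^J\ge(T+1)/2$, which proves (5). ∎

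### E. Proof of Theorem 3

Fix the public coins. The probability of a message sequence is a product of conditional symbol probabilities. Changing one cost changes at most one factor, by a ratio of at most $e^\epsilon$. Integrating over the coins proves privacy.

Let $m=\lfloor N/T_0\rfloor$, and let $R_k$ be the mean reply map of group $k$. Apply Lemma 4(a), with $t=\rho/8$, to every group and every point of $\mathcal A(\rho/(16L))$. Outside these failure events, Lipschitz continuity gives $\sup_z\|R_k(z)-R(z)\|<\rho/4$ for all $k$. This covers the adaptively chosen points $z_k$.

Conditionally on the groups and the past, apply Lemma 4(b) with $t=\rho/4$. Projection does not increase the error, and rounding adds at most $\rho/4$. All reports thus have error less than $\rho$, except with probability at most
$$2T_0\,5^n(1+32L/\rho)^n\exp(-cm\rho^2/\theta^2).$$
Since $\theta\le3/\epsilon$, this is at most $\zeta$ when $C$ is large enough. Apply Theorem 1. ∎

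### F. Proof of Theorem 4

Publicly choose $m$ players uniformly at random, and give each of them $b'\le n$ tickets. Select the speakers by drawing $T=\lfloor mb'/2\rfloor$ tickets without replacement.

Let $\nu_i$ be player $i$'s share of the tickets remaining before a given draw. These shares are exchangeable, sum to one, and are at most $2/m$. The vectors $\Delta_i=z^*-x_i^*$ satisfy $\sum_i\Delta_i=0$ and $\sum_i\|\Delta_i\|^2\le N$. As $F_k(z^*)=\sum_i\nu_i\Delta_i$,
$$\mathbb E\|F_k(z^*)\|^2=(\mathbb E\nu_1^2-\mathbb E\nu_1\nu_2)\sum_i\|\Delta_i\|^2\le\frac2m .$$
So (6) holds with $\beta=2/m$. Condition (10) holds because $\tau+2\beta\le6/m$, while completed epochs have $\alpha_j\ge4n/T\ge8/m$. Appendix D now gives
$$\mathbb E\|\hat z_T-z^*\|^2\le\frac{1600\,\kappa^2\bar\sigma^2n\Lambda}{mb'} .$$

If $\epsilon^2\ge\Gamma/2$, use $m=N$, $b'=1$ and the binary compressor with $\theta=\coth(\epsilon/2)$. Then $\bar\sigma^2=O(\epsilon^{-2})$, and privacy follows as in Appendix E.

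Otherwise use $m=\lfloor\delta N\rfloor$, $b'=\min\{b,n\}$ and the binary compressor with $\theta=1$. Adjacent runs can be coupled to coincide unless the changed player is chosen, which has probability at most $\delta$. If $m\ge1$, then $mb'\ge N\Gamma/4$. If $m=0$, then $N\Gamma<2n$, and the output $c_0$ already has squared error at most $4\le8n/(N\Gamma)$.

In each case, (1) completes the proof. ∎

### G. Proof of Theorem 5

*The games.* Put $B=N\Gamma^+/n\le3N/2$, and define
$$\kappa_0=\max\{2,\min\{\kappa,\sqrt B/100\}\},\qquad\gamma=1-1/\kappa_0 .$$
Let $\mathcal X$ be the unit ball. For each type $t\in\{-1,1\}^n$, let
$$f_t(x,z)=\tfrac12(1+\gamma/N)\|x\|^2-\gamma\langle x,z\rangle-\frac{\langle t,x\rangle}{4\sqrt n}.$$
This cost is strictly convex in the player's own action, with total derivative $x-\gamma z-t/(4\sqrt n)$. The games are $(1-\gamma)$-strongly monotone. The replies $\mathbf P[\gamma z+t/(4\sqrt n)]$ are $\gamma$-contractions, so the family is $\kappa_0$-stable.

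Draw $\vartheta$ from the prior of Lemma 5 on $[-1/\kappa_0,1/\kappa_0]^n$. Given $\vartheta$, draw the types $t_i$ independently, with independent coordinates and mean $\vartheta$.

Given the public coins, the probability of a message sequence factors into one term per player. The types therefore remain independent given $(\vartheta,\Pi)$. For the same reason, player $j$'s action depends on $\vartheta$ and the other types only through $(\Pi,t_j)$.

*Information about one player.* Fix $\vartheta$ and put $\mu_i=\mathbb E[t_i-\vartheta\mid\Pi]$. We claim that
$$\mathbb E\|\mu_i\|^2\le C\Gamma^+. \tag{11}$$
Let $Q_t$ be the transcript law given $t_i=t$. Put $Q=\mathbb E_tQ_t$ and $\psi=dQ_t/dQ$, where $\mathbb E_t$ averages over the law of $t_i$. Then $\mu_i=\mathbb E_t[(t-\vartheta)\psi]$.

Write $\psi=\psi_0+\psi_+-\psi_-$, where $\psi_0$ is $\psi$ clipped to $[e^{-\epsilon},e^\epsilon]$ and $\psi_\pm\ge0$ are the excesses. DP holds between $Q_t$ and the mixture $Q$ in both directions, so $\mathbb E_Q\psi_\pm\le\delta$ for every $t$.

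Bessel's inequality gives $\|\mathbb E_t[(t-\vartheta)\varphi]\|^2\le\mathbb E_t\varphi^2$ for any function $\varphi$. Applied to $\psi_0-1$ and to $\psi_-\le1$, it bounds their mean-square contributions by $4\epsilon^2$ and $\delta$.

For $\psi_+$ we may assume $\delta>0$. Put $A=\mathbb E_t\psi_+\le1$ and $H=\max_t\psi\ge1$. When $A>0$, Jensen's inequality and Hoeffding's lemma give, for unit $\omega$ and $\beta>0$,
$$\exp\big(\beta\,\mathbb E_t[\langle\omega,t-\vartheta\rangle\psi_+]/A\big)\le(H/A)e^{\beta^2/2}.$$
Optimizing over $\beta$ and $\omega$, and then using $A\le1$ and $\ln x\le x$, we get
$$\|\mathbb E_t[(t-\vartheta)\psi_+]\|^2\le2A^2\ln(H/A)\le2A\ln(2^b/\delta)+2\delta2^{-b}H .$$
Let $Q^\circ$ be the transcript law when player $i$'s bits are replaced by fair coins. Then $Q_t\le2^bQ^\circ$ for all $t$, so $\mathbb E_QH\le2^b$. Also $\mathbb E_QA\le\delta$, and the left side above is trivially at most $4nA$. These bounds prove (11).

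*Estimating the average type.* Let $u=\sum_it_i/(N\sqrt n)$. Fix a player $j$, let $\hat u$ be any estimator based on $(\Pi,t_j)$, and put $M=\mathbb E\|\hat u-u\|^2$.

Given $\vartheta$, each value of a coordinate $t_{ik}$ has probability at least $1/4$. The two conditional transcript laws are at total variation distance at most $1-e^{-\epsilon}(1-\delta)\le1-1/(2e)$. Any guess of $t_{ik}$ thus errs with probability at least $1/(8e)$, so $\mathbb E\operatorname{Var}(t_{ik}\mid\vartheta,\Pi)\ge1/(4e)$. Conditional independence yields
$$M\ge\frac{N-1}{4eN^2}\ge\frac1{22N}. \tag{12}$$

The $k$-th score of the observation $(\Pi,t_j)$ is $(t_{jk}-\vartheta_k+\sum_{i\ne j}\mu_{ik})/(1-\vartheta_k^2)$. Its summands are orthogonal, since the types are independent both before and after conditioning. By (11), $\operatorname{tr}I(\vartheta)\le C(n+N\Gamma^+)$.

The model is a finite mixture with positive polynomial weights, so Lemma 5 applies. Together with (12), it gives
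$$\frac c{B+\kappa_0^2}\le\mathbb E\|\hat u-\vartheta/\sqrt n\|^2\le2M+\frac2N\le46M. \tag{13}$$

*From actions to estimates.* If $\|u\|\le2/\kappa_0$, the projections are inactive at equilibrium, and $x_j^*=\gamma\kappa_0u/4+t_j/(4\sqrt n)$. Choose $\hat u$ to be the projection of $(4\hat x_j-t_j/\sqrt n)/(\gamma\kappa_0)$ onto the ball of radius $2/\kappa_0$. On this event, $\|\hat u-u\|\le8\|\hat x_j-x_j^*\|/\kappa_0$.

The complementary event is empty if $\kappa_0=2$. On it, $Y=\|u-\vartheta/\sqrt n\|$ satisfies $Y\ge\|u\|/2>1/\kappa_0$, and hence $\|\hat u-u\|^2\le16Y^2\le16\kappa_0^2Y^4$. Expanding the fourth moment of each coordinate gives $\mathbb EY^4\le7/N^2$.

If $\kappa_0>2$, then $\kappa_0^2\le B/10^4$. By (12), the complementary event then contributes at most $112\kappa_0^2/N^2\le1/(44N)\le M/2$ to $M$. In all cases, (13) gives
$$\mathbb E\|\hat x_j-x_j^*\|^2\ge\frac{\kappa_0^2M}{128}\ge\frac{c\,\kappa_0^2}{B+\kappa_0^2}\ge c\min\{1,\kappa^2/B\},$$
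where $c$ may decrease from step to step. Average over $j$, and choose a game whose error is at least the average under the prior. ∎
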